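\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathbf A}
\newcommand{\M}{\mathbf M}
\newcommand{\Mc}{\underline{\mathbf M}}
\newcommand{\Pm}{\mathbf P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{Outside the semicircle: a cascade of phase transitions for the normalized Laplacian of sparse random graphs with given degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the spectrum outside the semicircle for the normalized Laplacian $\mathcal L$ of the configuration model and of the uniform simple graph with given degrees. We assume that the average degree $d$ tends to infinity with $d=n^{o(1)}$, that the degrees divided by $d$ have a limit law of mean one whose support starts at $a\in(0,1)$, that the minimum degree is $\delta\sim ad$, and that the largest degrees obey a bound which allows power laws of any exponent above $2$. The interval $(2,2/\sqrt a)$ then splits into infinitely many explicit bands. For $E$ in the band of index $r$, the number of nontrivial eigenvalues of $\sqrt d\,(\mathbf I-\mathcal L)$ above $E$ is $\lfloor n\exp(-(\cI(E)+o(1))\delta^r)\rfloor$, with an explicit rate function $\cI$, and their eigenvectors concentrate on a vertex set whose size has the same exponential order. This gives the limits of the extreme eigenvalues throughout the range of $d$, with a phase transition at $d\asymp(\log n)^{1/r}$ for every integer $r\ge r_*=\lfloor\pi/(2\arccos\sqrt a)\rfloor$. The last outliers disappear at the scale $(\log n)^{1/r_*}$, and we find the exact threshold.
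\end{abstract}

\section{Introduction}

Let $G$ be a graph on $n$ vertices with adjacency matrix $\A$, degree matrix $\mathbf D$, average degree $d$ and minimum degree $\delta$. Its normalized Laplacian is
\[
\mathcal L=\mathbf I-\mathbf D^{-1/2}\A\mathbf D^{-1/2}.
\]
The eigenvalues of $\mathbf I-\mathcal L$ are those of the simple random walk. For random graphs of large degree, the bulk of these eigenvalues depends on the degree sequence only through $d$. Expansion, relaxation times and spectral clustering, however, depend on the extreme eigenvalues and their eigenvectors. This paper describes that part of the spectrum for heterogeneous degrees that may grow arbitrarily slowly.

\subsection*{The semicircle law}

Chung, Lu and Vu \cite{CLV} studied random graphs with given expected degrees, and proved a semicircle law for an approximation of $\mathcal L$ when the smallest expected degree is much larger than the square root of the average. Chen, Chen and Zhu \cite{CCZ} proved the law for $\mathcal L$ itself. In particular, for sparse graphs with comparable expected degrees, the empirical spectral distribution of $\sqrt d(\mathbf I-\mathcal L)$ tends to the semicircle law on $[-2,2]$ as soon as $d\to\infty$, with no logarithmic threshold. For exactly prescribed degrees, see Wang, Li and Huang \cite{WLH} for the semicircle law, and Dembo, Lubetzky and Zhang \cite{DLZ} for the adjacency matrix.

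These theorems leave $o(n)$ eigenvalues unaccounted for. Our starting point is the question of what lies outside $[-2,2]$ in the range of slowly growing degrees reached in \cite{CCZ}.

\subsection*{Extreme eigenvalues}

With independent edges, the nontrivial eigenvalues of $\mathbf I-\mathcal L$ were bounded in \cite{CLV,LP} for degrees that are at least polylogarithmic. For the giant component of $G(n,p)$ they are $O(d^{-1/2})$ when $d\ge(\frac12+\eps)\log n$, and the constant $\frac12$ is optimal because of vertices of bounded degree \cite{HKP}. The adjacency matrix of $G(n,p)$ acquires outliers in a single transition, at $d=\log n/(\log4-1)$ \cite{BBK,ADK1,TY}, and the corresponding eigenvectors are semilocalized \cite{ADK2}.

Prescribing the degrees exactly excludes vertices of accidentally small or large degree. Random regular graphs have no outliers, by Friedman's theorem \cite{Fri}; see \cite{CGTV} for growing degrees in the permutation model. For irregular degrees of bounded ratio, Broder, Frieze, Suen and Upfal \cite{BFSU} obtained the order $d^{-1/2}$. For a fixed degree distribution, the analogue of Friedman's theorem was asked for in \cite{JT}, and the normalized adjacency matrix of bounded degree configuration models is studied in \cite{DM}. The directed model is treated in \cite{Cos,BZ}.

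For growing irregular degrees there are two natural guesses for the second eigenvalue of the walk. One is the edge $2/\sqrt d$ of the semicircle. The other is $2/\sqrt\delta$, the asymptotic spectral radius of the $\delta$-regular tree.

\subsection*{A cascade of transitions}

We work under Assumption~\ref{ass} below. Its main requirements are that $d\to\infty$, $d=n^{o(1)}$, and $\delta/d\to a\in(0,1)$, where $a$ is the left end of the limiting degree distribution. We show that the two guesses are the ends of an infinite staircase. There are explicit numbers $2=E_0\le E_1\le\cdots\uparrow2/\sqrt a$ such that the second eigenvalue of the walk is
\[
\frac{E_r+o(1)}{\sqrt d}\qquad\text{when}\qquad d^{\,r}\ll\log n\ll d^{\,r+1}.
\]
We also find its value inside every transition window. Both results follow from a formula for the number of eigenvalues beyond a given point outside the semicircle. To our knowledge this cascade has not been observed before.

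The mechanism is as follows. A ball of radius $r$ in which all degrees are close to $\delta$ has probability $e^{-\Theta(\delta^r)}$. Inside a typical environment, such a ball produces the eigenvalue $E_r/\sqrt d$ whenever $E_r>2$. Exceeding this value requires an atypical layer at distance $r+1$, which multiplies the cost by a factor of order $\delta$. This is the mechanism of Lifshitz tails on trees \cite{BS}, in a limit where every radius has its own exponential scale. Most of the work goes into showing that nothing else creates outliers, although the degrees are too small for the local statistics to concentrate at all vertices at once.

\subsection*{Notation}

All limits are as $n\to\infty$, and ``whp'' means with probability tending to one. We write $a_n\ll b_n$ for $a_n=o(b_n)$. We put $t_+=\max(t,0)$ and $1/0=\infty$. Constants $C$ may depend on all fixed parameters. For a matrix $\mathbf X$, $\|\mathbf X\|$ is the operator norm, $\|\mathbf X\|_1$ is the sum of the absolute values of the entries, and $\mathbf X_U$ is the principal submatrix indexed by $U$. Products of vectors are entrywise.

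\subsection*{Organization of the paper}

Section~\ref{sec:main} contains the model and the results, and Section~\ref{sec:prelim} collects tools. The results on eigenvalues, Theorems~\ref{thm:count} and~\ref{thm:edge}, are proved in Section~\ref{sec:proof}. The result on eigenvectors, Theorem~\ref{thm:loc}, is proved in Section~\ref{sec:loc}.

\section{Main Results}\label{sec:main}

\subsection{Random graphs with given degrees}

Let $d_1,\dots,d_n$ be positive integers, depending on $n$, with even sum $N$. Put $d=N/n$, $\delta=\min_vd_v$ and $\Delta=\max_vd_v$. Give the vertex $v\in V=\{1,\dots,n\}$ a set of $d_v$ half-edges. A perfect matching $\omega$ of the half-edges defines a multigraph $G$, in which a loop adds $2$ to the diagonal of $\A$. In the \emph{configuration model}, $\omega$ is uniform. Conditioning on $G$ being simple gives the \emph{uniform simple graph} with these degrees. All our results hold for both models, under the following standing assumption.

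\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(A1)] $d\to\infty$ and $d=n^{o(1)}$.
\item[(A2)] The empirical distribution of the numbers $d_v/d$ converges weakly to a law $\mu$ of mean one, and $\delta/d\to a:=\min\operatorname{supp}\mu\in(0,1)$.
\item[(A3)] The sum $J$ of the $\min(\Delta,n)$ largest degrees is at most $n^{1-\zeta}$, for a fixed $\zeta>0$.
\end{itemize}
\end{assumption}

Condition (A3) holds if $\Delta\le n^{(1-\zeta)/2}$, but it also allows much larger hubs; see Remark~\ref{rem:power}. Set
\[
\M=\sqrt d\,(\mathbf I-\mathcal L),
\]
with eigenvalues $\sqrt d=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n$. The spectral gap of $\mathcal L$ is $1-\lambda_2/\sqrt d$. We count the nontrivial eigenvalues by
\[
\cN^\pm(E)=\#\{i\ge2:\ \pm\lambda_i\ge E\}.
\]

\subsection{The eigenvalues outside the semicircle}

Put $y=1/a$. For $E\ge2$ let $m(E)=(E-\sqrt{E^2-4})/2$, so that $m=1/(E-m)$.

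\begin{definition}[Bands]
For $E\ge2$ and $r\ge0$ define
\[
\sigma_0(E)=m(E),\qquad \sigma_{j+1}(E)=\frac{y}{(E-\sigma_j(E))_+},\qquad E_r=\inf\{E\ge2:\sigma_r(E)<E\}.
\]
For $r\ge1$, \emph{band $r$} is the open interval $(E_{r-1},E_r)$.
\end{definition}

The recursion is the continued fraction of the Jacobi matrix with zero diagonal whose first $r$ off-diagonal entries are $\sqrt y$ and whose later ones are $1$. Lemma~\ref{lem:rate} shows that $E_r\uparrow2/\sqrt a$, and that band $r$ is nonempty exactly when
\[
r\ge r_*:=\Bigl\lfloor\frac{\pi}{2\vartheta}\Bigr\rfloor,\qquad\text{where }\vartheta=\arccos\sqrt a .
\]

Let $Y$ be the reciprocal of a random variable with the size-biased law $x\,\mu(dx)$. Then $\EE Y=1$, and $y$ is the largest point of the support of $Y$. Define
\[
\Lambda^*(s)=\sup_{\theta\ge0}\bigl(\theta s-\log\EE e^{\theta Y}\bigr),\qquad \phi(c)=\sup\{s:\Lambda^*(s)\le c\}\quad(c\ge0).
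\]

\begin{definition}[Rate function]
For $E$ in band $r$, define functions $S_1,\dots,S_r$ on $[0,\infty)$ by
\[
S_1(c)=m(E)\,\phi(c),\qquad S_{j+1}=\text{the least concave majorant of }\ \frac{y}{E-S_j}.
\]
Let $\cI(E)\in(0,\infty)$ be the unique solution $c$ of $S_r(c)=E$. We write $S_j(c;E)$ when the dependence on $E$ matters.
\end{definition}

For example, if $a<1/2$, then $E_1=1/\sqrt{a(1-a)}$, and $\cI(E)=\Lambda^*(E/m(E))$ on band $1$.

\begin{theorem}[Number of outliers]\label{thm:count}
Suppose that Assumption~\ref{ass} holds. Fix $E$ in band $r$ and $\eps>0$. Then whp, for both signs,
\[
\Bigl\lfloor n\,e^{-(\cI(E)+\eps)\delta^r}\Bigr\rfloor\ \le\ \cN^\pm(E)\ \le\ n\,e^{-(\cI(E)-\eps)\delta^r}.
\]
\end{theorem}

\begin{theorem}[Extreme eigenvalues]\label{thm:edge}
Suppose that Assumption~\ref{ass} holds. Then $\lambda_2$ and $-\lambda_n$ both converge in probability to
\begin{itemize}
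\item[(i)] $E_r$, if $\delta^r\ll\log n\ll\delta^{r+1}$ for an integer $r\ge0$;
\item[(ii)] $\sup\bigl(\{E_{r-1}\}\cup\{E\in(E_{r-1},E_r):\cI(E)<\beta\}\bigr)$, if $\delta^{-r}\log n\to\beta\in(0,\infty)$ for an integer $r\ge1$;
\item[(iii)] $2/\sqrt a$, if $\delta=(\log n)^{o(1)}$.
\end{itemize}
\end{theorem}

Up to passing to subsequences, these cases are exhaustive. We also obtain the exact condition under which the semicircle describes the edge of the spectrum.

\begin{corollary}[Threshold for outliers]\label{cor}
Suppose that Assumption~\ref{ass} holds, and put $\beta_*=\lim_{E\downarrow2}\cI(E)$. Then $\max(\lambda_2,-\lambda_n)\to2$ in probability if and only if
\[
\limsup_{n\to\infty}\frac{\log n}{\delta^{\,r_*}}\le\beta_* .
\]
The constant $\beta_*$ is zero if $\pi/(2\vartheta)$ is an integer, and positive otherwise.
\end{corollary}

\begin{remark}[Power laws]\label{rem:power}
Let $\tau>2$ and $d_v=\lceil\delta(n/v)^{1/(\tau-1)}\rceil$, where $\delta\to\infty$ and $\delta=n^{o(1)}$; add one to $d_1$ if the sum is odd. Then $J=n^{(2\tau-3)/(\tau-1)^2+o(1)}$, and Assumption~\ref{ass} holds with $a=(\tau-2)/(\tau-1)$. The outliers disappear at the scale $\log n$ for $2<\tau<3$, at $(\log n)^{1/2}$ for $3\le\tau<5$, at $(\log n)^{1/3}$ for $5\le\tau<5+2\sqrt2$, and so on.
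\end{remark}

\subsection{The eigenvectors}

\begin{theorem}[Localization]\label{thm:loc}
Suppose that Assumption~\ref{ass} holds. Fix $E$ in band $r$ and $\eps>0$. There is a constant $C$ such that whp some set $\Omega\subset V$ satisfies
\[
|\Omega|\le n\,e^{-(\cI(E)-\eps)\delta^r}\qquad\text{and}\qquad\sum_{v\notin\Omega}\psi_v^2\le\frac Cd
\]
for every unit eigenvector $\psi\perp\mathbf D^{1/2}\one$ of $\M$ whose eigenvalue has modulus at least $E$.
\end{theorem}

The exponent is optimal by Theorem~\ref{thm:count}, since $k$ orthonormal vectors cannot all have half of their mass on a common set of fewer than $k/2$ vertices. In case (ii) of Theorem~\ref{thm:edge}, if the limit lies inside the band, then the eigenvectors of $\lambda_2$ and $\lambda_n$ concentrate on $n^{o(1)}$ vertices.

\begin{remark}[Comparison with \cite{CLV,CCZ}]
We prescribe the degrees themselves, and we require $\delta$ to be of order $d$. The results do not cover $\delta\ll d$. They also do not apply to Chung--Lu graphs with sublogarithmic expected degrees, whose realized minimum degree violates (A2).
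\end{remark}

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}[Bands and rate function]\label{lem:rate}\leavevmode
\begin{itemize}
\item[(i)] $2=E_0=\dots=E_{r_*-1}<E_{r_*}<E_{r_*+1}<\cdots$, and $E_r\to2\sqrt y$.
\item[(ii)] For $E$ in band $r$ and $j\le r$, the function $S_j$ is continuous, concave and nondecreasing, with $S_j(0)=\sigma_{j-1}(E)$ and $\sup S_j=\sigma_j(E)$. The number $\cI(E)$ is well defined, and $S_r(c)-E$ has the sign of $c-\cI(E)$.
\item[(iii)] $\cI$ is continuous and strictly increasing on each band. Moreover, $\beta_*=0$ if and only if $\pi/(2\vartheta)$ is an integer.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Each $\sigma_j:[2,\infty)\to(0,\infty]$ is continuous and nonincreasing. Hence $\sigma_r(E)<E$ for $E>E_r$, and $\sigma_r(E)>E$ for $2\le E<E_r$. Since $\sigma_1=ym>\sigma_0$, the sequence $\sigma_j(E)$ increases strictly as long as it is finite. If $E\ge2\sqrt y$, then $\sigma_j\le\sqrt y$ by induction. If $E<2\sqrt y$, then $s\mapsto y/(E-s)$ has no real fixed point, so $\sigma_j=\infty$ eventually. Thus $E_r\uparrow2\sqrt y$. If $E_r>2$, then $\sigma_r(E_r)=E_r$ and $\sigma_{r+1}(E_r)=\infty$, so $E_{r+1}>E_r$. Finally, since $\sqrt y\cos\vartheta=1$, induction gives
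\[
2-\sigma_j(2)=\sqrt y\,\frac{\cos((j+1)\vartheta)}{\cos(j\vartheta)}\qquad\text{for }j\vartheta<\pi/2 .
\]
Therefore $\sigma_{r_*-1}(2)\le2<\sigma_{r_*}(2)$, with equality exactly when $\pi/(2\vartheta)$ is an integer.

(ii) The function $\Lambda^*$ is convex. It vanishes for $s\le1$, is finite and strictly increasing on $[1,y)$, and is infinite for $s>y$. So $\phi$ is continuous, concave and nondecreasing, with $\phi(0)=1$ and $\sup\phi=y$. The least concave majorant of a bounded, continuous, nondecreasing function on $[0,\infty)$ is continuous and nondecreasing, and has the same supremum and the same value at $0$. Since $\sigma_{r-1}(E)<E$, the statements about $S_j$ follow by induction. A concave nondecreasing function increases strictly until it reaches its supremum, and $\sigma_{r-1}(E)<E<\sigma_r(E)$. This gives the rest.

(iii) Taking the least concave majorant preserves order and is $1$-Lipschitz for the supremum norm. So $S_r(c;E)$ is continuous and nonincreasing in $E$, and the first claim follows from the sign property in (ii).

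If $\sigma_{r_*-1}(2)<2$, the construction extends continuously to $E=2$, and $\beta_*>0$. Otherwise $r_*\ge2$ and $\sigma_{r_*-1}(2)=2$. Then $S_{r_*-1}(\cdot\,;2)$ is still defined, and $S_{r_*-1}(c;2)>\sigma_{r_*-2}(2)$ for every $c>0$. Hence
\[
\liminf_{E\downarrow2}S_{r_*}(c;E)\ge\frac{y}{(2-S_{r_*-1}(c;2))_+}>2,
\]
which shows that $\beta_*\le c$ for every $c>0$.
\end{proof}

A \emph{switching} replaces two pairs $ef,e'f'$ of a matching by $ee',ff'$. Part (i) of the next lemma is a standard estimate going back to McKay \cite{McK}; the parameter $J$ is taken from Gao and Ohapkin \cite{GO}.

\begin{lemma}[Switchings]\label{lem:switch}
The following hold in both models for large $n$.
\begin{itemize}
\item[(i)] Let $\omega_0$ be a set of $k\le N/10$ pairs with $\PP(\omega_0\subset\omega)>0$, and let $e,f$ be half-edges not covered by $\omega_0$. Then
\[
\PP(ef\in\omega\mid\omega_0\subset\omega)\le\frac1{N-2k-4J}\le\frac2N .
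\]
\item[(ii)] Let $\Phi$ be a function on matchings that changes by at most $8/N$ under a switching, and let $\bar\Phi$ be its mean in the configuration model. For every fixed $C$, whp $\Phi\le\bar\Phi+d^{-C}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is clear in the configuration model. Let $\omega\supset\omega_0\cup\{ef\}$ be simple, with $e$ at $u$ and $f$ at $v$. The closed neighborhood of a vertex carries at most $2J$ half-edges. So at least $N-2k-4J$ ordered pairs $e'f'\in\omega\setminus\omega_0$ have $e'$ outside the closed neighborhood of $u$ and $f'$ outside that of $v$. Switching $ef$ with such a pair gives a simple matching containing $\omega_0$, from which $\omega,e',f'$ can be recovered. This proves (i).

(ii) In the configuration model, Azuma's inequality gives $\PP(\Phi>\bar\Phi+t)\le2e^{-Nt^2/64}$; see \cite[Theorem 2.19]{Wor}. By (A1) and (A3), it suffices to show that this model is simple with probability at least $\frac12N^{-12J}$.

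Call a half-edge defective if it lies on a loop or a multiple edge. Revealing first the partners of the other half-edges at its vertex, we see that a given half-edge is defective with probability at most $\Delta/(N-1)+J/(N-2\Delta)\le3J/N$. So at least half of all matchings have at most $6J$ defective half-edges. In such a matching, switch a defective pair with a pair $e'f'$ that is chosen as in (i) and is not a loop. This lowers the number of defective half-edges, so at most $6J$ switchings lead to a simple matching. At most $N^{12J}$ matchings lie within $6J$ switchings of a given one, and the bound follows.
\end{proof}

We use one result on matrices with independent entries. It combines Theorem 2.5 (with $\kappa=1$) and Lemma 4.1 of Benaych-Georges, Bordenave and Knowles \cite{BBK}.

\begin{lemma}[Nonbacktracking matrix]\label{lem:BBK}
Let $\mathbf H$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with $\EE H_{uv}^2\le1/n$ and $|H_{uv}|\le1/q$, where $2\le q\le n^{1/13}$. Define $\mathbf B$ by $B_{(i,j),(k,l)}=H_{kl}\one\{j=k,\ i\ne l\}$. There are universal constants $C,c>0$ such that, for $t\ge1$, the spectral radius of $\mathbf B$ is at least $t$ with probability at most $Cn^{3-cq\log t}$. Moreover, a number $t\ge1$ is an eigenvalue of $\mathbf B$ if and only if the matrix $\mathbf K(t)$ with entries
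\[
K_{uv}(t)=\one\{u=v\}\Bigl(1+\sum_w\frac{H_{uw}^2}{t^2-H_{uw}^2}\Bigr)-\frac{tH_{uv}}{t^2-H_{uv}^2}
\]
is singular.
\end{lemma}

\section{Proof of Theorems~\ref{thm:count} and~\ref{thm:edge}}\label{sec:proof}

The upper bound has three steps. Lemma~\ref{lem:flat} shows that vectors without large entries do not see beyond the semicircle. Vectors of small support live on subgraphs that are almost forests. Lemma~\ref{lem:super} combines these two facts, and bounds the norm of any principal submatrix through a pointwise inequality. Lemma~\ref{lem:bad} solves this inequality outside an exceptional set, whose size is computed by large deviations on a tree. For the lower bound, Lemma~\ref{lem:lower} finds many separated trees with large eigenvalues.

From now on $\pi$ denotes the stationary distribution. Set
\[
\pi_v=\frac{d_v}N,\qquad Y_v=\frac d{d_v},\qquad\Pm=\mathbf D^{-1}\A,\qquad\Mc=\M-\sqrt d\,\sqrt\pi\sqrt\pi^{\top}.
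\]
The eigenvalues of $\Mc$ are $\lambda_2,\dots,\lambda_n$ and $0$. By (A2), $\max_vY_v\to y$, and the law of $Y_v$ under $\pi$ converges to that of $Y$. For $x\in\mathbb R^V$ write
\[
\pi(x)=\sum_v\pi_vx_v,\qquad\|x\|_\pi^2=\pi(x^2),\qquad Q(x)=\frac1Nx^\top\A x-\pi(x)^2 .
\]
Adding a constant to $x$ does not change $Q(x)$. If $\psi=\sqrt\pi\,x$, then $\|\psi\|=\|x\|_\pi$ and $\psi^\top\Mc\psi=\sqrt d\,Q(x)$.

\begin{lemma}[Flat vectors]\label{lem:flat}
Fix $\eps,C>0$. Whp, every $x\in\mathbb R^V$ satisfies
\[
\sqrt d\,|Q(x)|\le(2+\eps)\|x\|_\pi^2+d^{-C}\|x\|_\infty^2 .
\]
\end{lemma}

\begin{lemma}[Supersolutions]\label{lem:super}
Fix $\eps>0$. Whp the following holds simultaneously for all $U\subset V$, $E\ge2$ and $g:V\to(0,\infty)$. If
\begin{equation}\label{eq:super}
\frac1{g_u}+\bigl(\Pm(Yg)\bigr)_u\le E\qquad\text{for all }u\in U,
\end{equation}
then $\|\Mc_U\|\le(1+\eps)E$.
\end{lemma}

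Here $Yg$ is the vector $(Y_vg_v)_v$. Inequality \eqref{eq:super} has the form of Lehner's formula for norms of free operators \cite{Leh}, with the variances of the entries replaced by the realized graph. It is essential that $U$ and $g$ may depend on $G$. Taking $U=V$ and $g\equiv y^{-1/2}$ shows that, for every fixed $\eps>0$, whp
\begin{equation}\label{eq:apriori}
\|\Mc\|\le2\sqrt y+\eps .
\end{equation}

\begin{lemma}[The exceptional set]\label{lem:bad}
Fix $E$ in band $r$ and $0<c<\cI(E)$. There is a constant $E''<E$ such that whp some $\cB\subset V$ satisfies $\pi(\cB)\le e^{-c\delta^r}$ and $\|\Mc_{V\setminus\cB}\|\le E''$.
\end{lemma}

\begin{lemma}[Lower bounds]\label{lem:lower}\leavevmode
\begin{itemize}
\item[(i)] Fix $E$ in band $r$ and $c>\cI(E)$. Along any sequence of $n$ on which $ne^{-c\delta^r}\ge1$, whp $\cN^\pm(E)\ge ne^{-c\delta^r}$.
\item[(ii)] Fix $0<E<2$. Then whp $\cN^\pm(E)\ge1$.
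\end{itemize}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:flat}}

Call a quantity \emph{negligible} if it is $O(d^{-C})$ for every fixed $C$. By (A1), $e^{-cd}$ and $n^{-c}$ are negligible for each $c>0$. The function
\[
\Phi=\sup_{\|x\|_\infty\le1}\Bigl(|Q(x)|-\frac{2+\eps}{\sqrt d}\|x\|_\pi^2\Bigr)\ge0
\]
changes by at most $8/N$ under a switching. By Lemma~\ref{lem:switch}(ii), it suffices to show that $\EE\Phi$ is negligible in the configuration model.

Put $L=\lceil d^2\rceil$, and split each vertex of degree at least $2L$ into vertices with degrees in $[L,2L)$. A vector on the old vertices lifts to the new ones with the same values of $Q$, $\|\cdot\|_\pi$ and $\|\cdot\|_\infty$, so $\Phi$ can only increase. In the rest of this proof, $d_v$, $\pi$ and $Q$ refer to the new configuration model. It has $n'\le n(1+1/d)$ vertices, degrees in $[\delta,2L)$, and average degree $d'=N/n'\sim d$. Fix a small $\eta>0$.

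\medskip\noindent\emph{Step 1: independent edges.}
Let $W^*_1,W^*_2,\dots$ be independent vertices with law $\pi$. Let $\A^*$ be the adjacency matrix of the multigraph with edges $W^*_{2i-1}W^*_{2i}$, $i\le N/2$, and put $Q^*(x)=N^{-1}x^\top\A^*x-\pi(x)^2$. We claim that
\[
\Phi^*=\sup_{\|x\|_\infty\le1}\Bigl(|Q^*(x)|-\frac{2+4\eta}{\sqrt d}\|x\|_\pi^2\Bigr)
\]
has negligible mean. Note that $0\le\Phi^*\le2$.

Replace the number of edges by an independent Poisson variable of mean $N/2$, erase the loops, and merge multiple edges. The resulting adjacency matrix $\A'$ has independent Bernoulli entries above the diagonal, with means $1-e^{-d_ud_v/N}$. Since $\sum_vd_v^2/N\le2L$,
\begin{equation}\label{eq:l1}
\EE\|\A^*-\A'\|_1+\|\EE\A'-N\pi\pi^\top\|_1=O(\sqrt N+L^2).
\end{equation}
The matrix with entries $H_{uv}=\sqrt{d'/(d_ud_v)}\,(A'_{uv}-\EE A'_{uv})$ satisfies the hypotheses of Lemma~\ref{lem:BBK} with $q=\delta/\sqrt{d'}\asymp\sqrt d$. Let $t=1+\eta$. Outside an event of negligible probability, $\mathbf K(s)$ is nonsingular for all $s\ge t$, both for $\mathbf H$ and for $-\mathbf H$. Since $\mathbf K(s)\to\mathbf I$ as $s\to\infty$, the matrix $\mathbf K(t)$ is then positive definite.

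As in \cite{ADK1}, we keep the row sums $R_u=\sum_vH_{uv}^2$ in the resulting inequality. For large $n$ we have $t^2-H_{uv}^2\ge t$. Also
\[
\frac{t^2H_{uv}}{t^2-H_{uv}^2}=H_{uv}+\frac{H_{uv}^3}{t^2-H_{uv}^2}.
\]
The positivity of $t\mathbf K(t)$ for both signs therefore gives
\[
|\psi^\top\mathbf H\psi|\le\sum_u\psi_u^2\bigl(t+(1+q^{-1})R_u\bigr).
\]
For $\psi=\sqrt\pi\,x$ with $\|x\|_\infty\le1$, and large $n$, this yields
\[
\frac{\sqrt{d'}}N\bigl|x^\top(\A'-\EE\A')x\bigr|\le(2+3\eta)\|x\|_\pi^2+2\sum_u\pi_u(R_u-1-\eta)_+ .
\]
Each $R_u$ has mean at most $1$ and is a sum of independent variables in $[0,q^{-2}]$. By the Chernoff bound, $\EE(R_u-1-\eta)_+$ is negligible, uniformly in $u$. Together with \eqref{eq:l1}, this proves the claim.

\medskip\noindent\emph{Step 2: coupling.}
List the half-edges in a uniformly random order $e_1,\dots,e_N$, and let $\omega$ pair $e_{2i-1}$ with $e_{2i}$. Independently of the order, and independently for each $v$, draw a Poisson variable $k_v$ of mean $(1-\eta)d_v$ and mark a uniformly random set of $\min(k_v,d_v)$ half-edges at $v$. Let $W_i$ be the vertex of $e_i$ if $e_i$ is marked, and an independent sample from $\pi$ otherwise.

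Put $K=\sum_vk_v$. If $K\le N$, obtain a word $W^*$ from $W$ by writing $(k_v-d_v)_+$ further copies of each $v$ into distinct, uniformly chosen, unmarked positions. If $K>N$, let $W^*$ consist of $N$ fresh samples from $\pi$.

Given a value $K\le N$, the vector $(k_v)$ is multinomial with parameters $K$ and $\pi$. The corresponding $K$ letters occupy uniformly random distinct positions, and the other letters are independent samples from $\pi$. Hence $W^*$ has law $\pi^{\otimes N}$, and we may use it to define $\A^*$. The expected proportion of positions where $W$ and $W^*$ differ is negligible, by Poisson tail bounds.

Let $\|x\|_\infty\le1$ and $\pi(x)=0$. Each half-edge is marked with probability $1-\eta$ up to a negligible error, and marks at different vertices are independent. Given the order, if $e_{2i-1}$ and $e_{2i}$ lie at distinct vertices $u$ and $v$, the mean of $x_{W_{2i-1}}x_{W_{2i}}$ is thus $(1-\eta)^2x_ux_v$ up to a negligible error. The expected number of loops is $O(L)$. Consequently
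\[
\bigl|\EE[Q^*(x)\mid\omega]-(1-\eta)^2Q(x)\bigr|\le\xi(\omega),
\]
where $\xi$ does not depend on $x$ and has negligible mean. It follows that
\[
(1-\eta)^2|Q(x)|\le\frac{2+4\eta}{\sqrt d}\|x\|_\pi^2+\EE[\Phi^*\mid\omega]+\xi(\omega).
\]
For a general $x$ with $\|x\|_\infty\le1$, apply this to $(x-\pi(x))/2$, and use $\|x-\pi(x)\|_\pi\le\|x\|_\pi$. If $(2+4\eta)(1-\eta)^{-2}\le2+\eps$, we conclude that $\EE\Phi$ is negligible. \qed

\subsection{Proof of Lemma~\ref{lem:super}}

Fix $\eta\in(0,1)$. Keep $L=\lceil d^2\rceil$, and give the vertex $v$ the capacity $c_v=\max(1,\lfloor d_v/L\rfloor)$, so that $c_v\le d_v\le2Lc_v$. Put $C_0=6+5/\eta$, and call $W\subset V$ \emph{small} if $\pi(W)\le d^{-C_0}$.

\medskip\noindent\emph{Step 1: whp every small set $W$ spans at most $(1+\eta)\sum_{v\in W}c_v$ edges.}
A small set has total capacity $s\le Nd^{-C_0}$. There are at most $(eN/s)^s$ sets of capacity $s$, and each contains at most $2L^2s^2$ pairs of half-edges. Let $j=\lfloor\eta s\rfloor+1$. By Lemma~\ref{lem:switch}(i), the probability that one of these sets spans $s+j$ edges is at most
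\[
\Bigl(\frac{eN}s\Bigr)^s\Bigl(\frac{4eL^2s}N\Bigr)^{s+j}\le\Bigl(\frac{d^{5+5/\eta}s}N\Bigr)^j\le\frac{d^{C_0}}N\,s\,2^{-\lfloor\eta s\rfloor}
\]
for large $n$. The sum over $s\ge1$ tends to zero. We work on this event from now on, and let $U,E,g$ satisfy \eqref{eq:super}.

\medskip\noindent\emph{Step 2: vectors of small support.}
We use a weighted form of the bound on the spectral radius through an orientation; see Hayes \cite{Hay}. Let $x$ be supported on a small set $W\subset U$. Step 1 applies to all subsets of $W$. By the max-flow min-cut theorem, the half-edges of the edges inside $W$ can therefore be given weights $\alpha_e\ge0$ that sum to $1$ on each edge and to at most $(1+\eta)c_u$ at each vertex $u$.

Put $t_u=d_u/(\sqrt d\,g_u)$ if $c_u=1$, and $t_u=d$ otherwise. In both cases
\[
c_ut_u\le\frac{d_u}{\sqrt d\,g_u}+\frac{d_u}d,\qquad\frac1{t_u}\le\frac{Y_ug_u}{\sqrt d}+\frac1d .
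\]
For a half-edge $e$ at $u$ with partner at $v$, use $2|x_ux_v|\le t_ux_u^2+x_v^2/t_u$. Multiplying by $\alpha_e$, summing, and applying \eqref{eq:super}, we get
\[
\sum_{u,v}A_{uv}|x_ux_v|\le\sum_ux_u^2\Bigl((1+\eta)c_ut_u+\sum_v\frac{A_{uv}}{t_v}\Bigr)\le\Bigl(\frac{(1+\eta)E}{\sqrt d}+\frac3d\Bigr)\sum_ud_ux_u^2 .
\]
Also $\pi(|x|)^2\le\pi(W)\|x\|_\pi^2$. With $w_{uv}=A_{uv}/N+\pi_u\pi_v$, we obtain for large $n$
\begin{equation}\label{eq:local}
\sqrt d\sum_{u,v}w_{uv}|x_ux_v|\le(1+2\eta)E\,\|x\|_\pi^2 .
\end{equation}

\medskip\noindent\emph{Step 3: general vectors.}
We separate small and large entries, in the spirit of Kahn and Szemer\'edi \cite{FKS}. Let $x$ be supported on $U$, with $\|x\|_\pi=1$, and put $K_j=d^{C_0+j}$. The set $\{|x|>K_0\}$ is small. By the pigeonhole principle, there is an odd $j$ with $1\le j\le2\lceil1/\eta\rceil$ such that $W=\{K_{j-1}<|x|\le K_{j+1}\}$ satisfies $\|x\one_W\|_\pi^2\le\eta$. Write $x=x'+x''$, where $x'=x\one\{|x|\le K_j\}$. Then
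\[
|Q(x)|\le|Q(x')|+|Q(x'')|+2\sum_{u,v}w_{uv}|x'_ux''_v| .
\]
If $x'_ux''_v\ne0$, then either $u,v\in W$ or $|x_u|\le|x_v|/d$. Since $\sum_uw_{uv}=2\pi_v$, pairs of the second kind contribute at most $2/d$ to the last sum. Apply \eqref{eq:local} to $x''$ and to $x\one_W$. Apply Lemma~\ref{lem:flat} to $x'$, whose entries are bounded by a fixed power of $d$. Whp, uniformly in $U,E,g,x$,
\[
\sqrt d\,|Q(x)|\le(2+\eta)\|x'\|_\pi^2+(1+2\eta)E\bigl(\|x''\|_\pi^2+2\eta\bigr)+o(1)\le(1+2\eta)^2E+o(1).
\]
Taking $\eta$ small proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:bad}}

By Lemma~\ref{lem:rate}, we can choose $E'<E$ in band $r$, then $c'\in(c,\cI(E'))$, and then $\eta\in(0,1)$ with
\begin{equation}\label{eq:eta}
S_r(c';E')\le E'-4\eta .
\end{equation}
In this proof, $m$ and $S_j$ are evaluated at $E'$. The function
\[
F(s)=\frac1{\max(E'-s,\eta)}
\]
is positive, bounded, nondecreasing and Lipschitz, and $F(m)=m$.

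\medskip\noindent\emph{Step 1: a supersolution.}
Define vectors $h_0\equiv m$ and $h_{j+1}=\Pm(YF(h_j))$. For a large fixed $k$, put
\[
\cB=\{v:\ h_j(v)>E'-\eta\text{ for some }1\le j\le k\},\qquad g=\frac1k\sum_{j=1}^kF(h_j).
\]
For $u\notin\cB$, Jensen's inequality gives
\[
\frac1{g_u}+\bigl(\Pm(Yg)\bigr)_u\le\frac1k\sum_{j=1}^k\bigl(E'-h_j(u)+h_{j+1}(u)\bigr)\le E'+\frac{2y}{k\eta}.
\]
If $k$ is large enough, Lemma~\ref{lem:super} shows that whp $\|\Mc_{V\setminus\cB}\|\le E''$ for a constant $E''<E$. It remains to bound $\pi(\cB)$.

\medskip\noindent\emph{Step 2: large deviations on a regular tree.}
Let $b=\delta-1$. Take the rooted $b$-ary tree of depth $j$, and label each node other than the root by a vertex of $G$. Give the leaves the value $m$. Give every other node the average over its children of $Y_{\rm label}\,F(\text{value})$. Let $X_j$ be the value at the root when the labels are independent with law $\pi$. Thus $X_0=m$, and $X_j$ is the average of $b$ independent copies of
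\[
Z=Y_v\,F(X_{j-1}),
\]
where $v$ has law $\pi$ and is independent of $X_{j-1}$. We claim that for fixed $1\le i\le r$, $j\ge0$, $t\ge0$ and $\eps>0$, and all large $n$,
\begin{equation}\label{eq:ldp}
\PP\bigl(X_j>S_i(t)+\eps\bigr)\le e^{-tb^i}.
\end{equation}
This is trivial for $j=0$, since $S_i\ge m$. Let $j\ge1$. We use induction on $i$.

The variables $Z$ are uniformly bounded. By the law of large numbers and $F(m)=m$, each $X_{j-1}$ tends to $m$ in probability. So $Z$ converges in law to $mY$, and the Chernoff bound gives
\[
\limsup_{n\to\infty}\ b^{-1}\log\PP(X_j>ms)\le-\Lambda^*(s).
\]
Since $\Lambda^*(s)>t$ for $s>\phi(t)$, this proves \eqref{eq:ldp} for $i=1$.

Suppose that \eqref{eq:ldp} holds for some $i<r$. By the definition of $S_{i+1}$, there are $\alpha\in\mathbb R$ and $\gamma>0$ such that
\[
\frac y{E'-S_i(s)}\le\alpha+\gamma s\quad\text{for all }s\ge0,\qquad\alpha+\gamma t\le S_{i+1}(t)+\eps .
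\]
We have $Y_v\le y+o(1)$ and $\sup S_i<E'$. The induction hypothesis for $X_{j-1}$ thus gives
\[
\PP(Z>\alpha+\gamma s+\eps)\le e^{-sb^i}
\]
for each fixed $s\ge0$ and large $n$. Apply this with $s=\ell\eps/\gamma$, $\ell=0,1,\dots$. Only a bounded number of values of $\ell$ is needed, because $Z$ is bounded. We obtain
\[
\EE\exp\Bigl(\frac{b^i(Z-\alpha)}\gamma\Bigr)\le Ce^{2\eps b^i/\gamma}\le e^{3\eps b^i/\gamma}.
\]
By independence and Markov's inequality, $\PP(X_j>\alpha+\gamma t+3\eps)\le e^{-tb^{i+1}}$. This is \eqref{eq:ldp} for $i+1$, with $4\eps$ in place of $\eps$.

\medskip\noindent\emph{Step 3: sampling a regular tree from $G$.}
Fix $z\in V$ and $1\le j\le k$. Given $G$, label the $b$-ary tree of depth $j$ as follows. The root sits at $z$. A node at the vertex $u$ chooses $b$ distinct half-edges of $u$ uniformly at random, avoiding the half-edge by which it was entered. Its children sit at the other ends. Let $\hat X$ be the resulting value at the root.

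For a bounded vector $f$, the average of $f$ over the children of a node at $u$ has mean $(\Pm f)_u+O(1/b)$ and variance $O(1/b)$. Since $F$ is Lipschitz, induction on the height gives $\EE[|\hat X-h_j(z)|\mid G]\le Cb^{-1/2}$, uniformly in $G$ and $z$. Hence, for large $n$,
\begin{equation}\label{eq:sample}
\PP\bigl(h_j(z)>E'-\eta\bigr)\le2\,\PP(\hat X>E'-2\eta).
\end{equation}

Now reveal the matching together with the sample, in breadth-first order. The root is \emph{live}. Consider a child of a live node, and the half-edge leading to it. If this half-edge is already paired, the child is \emph{dead}. Otherwise reveal its partner, and record the vertex of the partner as the label of the child. If this vertex was visited before, we say that a \emph{collision} occurs, and the child is dead. If not, the child is live. Descendants of dead nodes are dead and are not explored. Every non-root node without a recorded label receives an independent label with law $\pi$. Let $\tilde X$ be the value at the root for this new labeling.

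The tree has $n^{o(1)}$ nodes. By Lemma~\ref{lem:switch}(i), the conditional law of each label given the past is at most $(1+n^{-\zeta+o(1)})\pi$. So the joint law of the new labels is at most twice the product law, and
\[
\PP(\tilde X>E'-3\eta)\le2\,\PP(X_j>E'-3\eta).
\]
Each step is a collision with conditional probability at most $n^{o(1)}\Delta/N\le n^{-\zeta+o(1)}$. Outside an event of probability $N^{-2}$, there are therefore at most $C_1=\lceil4/\zeta\rceil$ collisions.

A collision kills at most two subtrees, one for each of its half-edges. So the two labelings differ on at most a fraction $2C_1/b$ of each level. Since $F$ is bounded and Lipschitz, $|\hat X-\tilde X|\le C/b\le\eta$. Combining this with \eqref{eq:eta}, \eqref{eq:ldp} and \eqref{eq:sample}, we find
\[
\EE\pi(\cB)\le4k\,e^{-c'b^r}+2kN^{-2}.
\]
If $\pi(\cB)>e^{-c\delta^r}$, then $\cB$ is nonempty, so $\pi(\cB)\ge\max(e^{-c\delta^r},1/N)$. By Markov's inequality, this has probability $o(1)$. \qed

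\subsection{Proof of Lemma~\ref{lem:lower}}

Choose integers $k\to\infty$ so slowly that $k\log d\ll\min(d,\log n)$. By (A2), there is a sequence $\kappa\to0$ such that the vertices with $d_v\le(1+\kappa)\delta$ have $\pi$-measure at least $1/\delta$. We call them \emph{low}. A low vertex has $Y_v=y+o(1)$.

\medskip\noindent\emph{Step 1: the exploration.}
We reveal $\omega$ in a sequence of trials. A vertex is \emph{available} if its degree is at most $d^2$ and none of its half-edges has been paired so far. A trial starts a tree at an available low vertex $o$, and explores $o$ with depth $k$.

To \emph{explore $u$ with depth $\ell$}, take in turn each half-edge of $u$, except the one leading to its parent, and reveal its partner. Let $w$ be the vertex of the partner.
\begin{itemize}
\item If $w$ belongs to the current tree, the trial is \emph{aborted}.
\item Otherwise, if $\ell\ge1$ and $w$ was available just before this step, add $w$ to the tree as a child of $u$, and explore it with depth $\ell-1$ before continuing. The half-edge contributes the term $Y_w/(E-\Sigma_w)_+$.
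\item In all other cases the half-edge contributes the term $0$.
\end{itemize}
Let $\Sigma_u$ be the sum of these terms divided by $d_u$. When a trial is aborted, all terms and all $\Sigma_u$ that are not yet determined are set to $\infty$. A trial is \emph{successful} if it is not aborted and $\Sigma_o>E$.

In a successful trial, all half-edges of the tree $T$ are revealed, and $T$ is an induced subgraph of $G$. For a child $w$ of $u$ we have $M_{uw}^2=Y_w/d_u$. If $E\mathbf I-\M_T$ were positive definite, Gaussian elimination from the leaves would produce the positive pivots $E-\Sigma_u$, contradicting $\Sigma_o>E$. So $\M_T$ has an eigenvalue at least $E$. Since $T$ is bipartite, it also has one at most $-E$.

The vertices of $T$ and their neighbors are unavailable in later trials. The trees of successful trials are thus disjoint, and no edge joins two of them. By Cauchy interlacing,
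\begin{equation}\label{eq:inter}
\cN^\pm(E)\ge\#\{\text{successful trials}\}-1 .
\end{equation}

The tree of a trial carries at most $R=d^{2k+4}$ half-edges. We run $\lfloor N/(d^4R)\rfloor$ trials; this number is $ne^{-o(\delta)}$ and tends to infinity. At most $N/d^4$ pairs are ever revealed. So the unavailable vertices of degree at most $d^2$ have $\pi$-measure at most $2d^{-2}$, and an available low root always exists. By Lemma~\ref{lem:switch}(i), the conditional law of each $w$ is within total variation distance $O(d^{-4})$ of $\pi$. Hence, uniformly over the past:
\begin{itemize}
\item[(a)] $Y_w\one\{w\text{ is available}\}$ converges in law to $Y$;
\item[(b)] $w$ is available and low with probability at least $1/(2\delta)$;
\item[(c)] a trial is aborted with probability at most $2R^2/N=n^{-1+o(1)}$.
\end{itemize}
In Steps 2 and 3, all probabilities are conditional on the past, and all estimates are uniform over it.

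\medskip\noindent\emph{Step 2: typical vertices.}
We use the following consequence of (a). Let $s\ge0$, and suppose that for every $\eps>0$, each child $w$ of $u$ satisfies $1/(E-\Sigma_w)_+\ge s-\eps$ with probability $1-o(1)$. Then the successive terms at $u$ stochastically dominate independent copies of a variable $Z_n\in[0,sy]$ that converges in law to $sY$. Indeed, define $\PP(Z_n>x)$ as the minimum of $\PP(sY>x)$ and of all the conditional probabilities that a term exceeds $x$.

Put $s_0=0$ and $s_{\ell+1}=1/(E-s_\ell)_+$. There are at least $d_u-1\ge\delta-1$ terms at $u$. By induction on $\ell$ and the law of large numbers, for fixed $\ell$ and $s<s_\ell$, a vertex explored with depth at least $\ell$ satisfies $\Sigma_u\ge s$ with probability $1-o(1)$.

If $E<2$, then $s_\ell=\infty$ for some $\ell$. By (c), the first two trials are then successful whp, and \eqref{eq:inter} proves part (ii). For part (i) we have $E>2$, and $s_\ell\uparrow m=m(E)$.

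\medskip\noindent\emph{Step 3: atypical vertices.}
We claim that for fixed $1\le i\le r$, $t\ge0$ and $\eps>0$, and all large $n$, a low vertex $u$ explored with depth $k-r+i$ satisfies
\begin{equation}\label{eq:ldlow}
\PP\bigl(\Sigma_u\ge S_i(t)-\eps\mid\text{past}\bigr)\ge e^{-(t+\eps)\delta^i}.
\end{equation}
Both $d_u$ and the number of terms at $u$ are $(1+o(1))\delta$.

Let $i=1$. The children are explored with depth $k-r\to\infty$. By Step 2, the terms dominate independent copies of a bounded variable $Z_n$ that converges in law to $mY$. For $t=0$, the law of large numbers gives the claim.

For $t>0$, choose $s\in(1,\phi(t))$ with $ms>S_1(t)-\eps$. Since $1<s<y$, there is $\theta>0$ for which the law of $Y$ tilted by $e^{\theta Y}$ has mean $s$. Under the law of $Z_n$ tilted by $e^{\theta Z_n/m}$, the average of the copies tends to $ms$ in probability. The change of measure in Cram\'er's theorem then gives the lower bound $\exp(-(\Lambda^*(s)+o(1))\delta)$. Since $\Lambda^*(s)\le t$, the claim follows.

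Suppose that \eqref{eq:ldlow} holds for some $i<r$, and let $f=y/(E-S_i)$. In one variable, the least concave majorant is a supremum over convex combinations of two points. So there are $p\in[0,1]$ and $t_1,t_2\ge0$ with
\[
pt_1+(1-p)t_2=t,\qquad pf(t_1)+(1-p)f(t_2)\ge S_{i+1}(t)-\eps .
\]
Let $u$ be a low vertex explored with depth $k-r+i+1$. By (b) and the induction hypothesis, for $l=1,2$, each term at $u$ is at least $f(t_l)-\eps$ with probability at least $(2\delta)^{-1}e^{-(t_l+\eps)\delta^i}$. Require this with $l=1$ for the first $p$-fraction of the terms, and with $l=2$ for the others. Since $\delta\log\delta\ll\delta^{i+1}$, all requirements are met with probability at least $e^{-(t+\eps+o(1))\delta^{i+1}}$. In that case $\Sigma_u\ge S_{i+1}(t)-2\eps-o(1)$. This proves \eqref{eq:ldlow} for $i+1$, with $3\eps$ in place of $\eps$.

\medskip\noindent\emph{Step 4: counting successes.}
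Choose $\cI(E)<t<c_1<c$. Then $S_r(t)>E$ by Lemma~\ref{lem:rate}. By \eqref{eq:ldlow} and the assumption $ne^{-c\delta^r}\ge1$, each trial has $\Sigma_o>E$ with conditional probability at least $e^{-c_1\delta^r}\ge n^{-c_1/c}$. This is much larger than the probability in (c). So each trial is successful with conditional probability at least $\frac12e^{-c_1\delta^r}$.

The number of successes therefore dominates a binomial variable with mean $ne^{-(c_1+o(1))\delta^r}\gg ne^{-c\delta^r}\ge1$. Part (i) follows from Chebyshev's inequality and \eqref{eq:inter}. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

We may assume $\eps<\cI(E)$. Apply Lemma~\ref{lem:bad} with $c=\cI(E)-\eps/2$. By interlacing, whp
\[
\cN^\pm(E)\le|\cB|\le\frac N\delta\,\pi(\cB)\le2y\,n\,e^{-c\delta^r},
\]
which gives the upper bound. The lower bound is trivial for those $n$ with $ne^{-(\cI(E)+\eps)\delta^r}<1$. For the other $n$ it follows from Lemma~\ref{lem:lower}(i). \qed

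\subsection{Proof of Theorem~\ref{thm:edge} and Corollary~\ref{cor}}

By Lemma~\ref{lem:lower}(ii) and \eqref{eq:apriori}, for every $\eps>0$, whp both $\lambda_2$ and $-\lambda_n$ lie in $[2-\eps,2\sqrt y+\eps]$. For $E$ in band $j$, Theorem~\ref{thm:count} shows that whp
\[
\cN^\pm(E)=0\ \text{ if }\limsup\frac{\log n}{\delta^j}<\cI(E),\qquad\cN^\pm(E)\ge1\ \text{ if }\liminf\frac{\log n}{\delta^j}>\cI(E).
\]
The union of the bands is dense in $[2,2\sqrt y]$, and $\cI$ is positive, finite and strictly increasing on each band. The three cases of Theorem~\ref{thm:edge} follow.

For the corollary, note that $\cI>\beta_*$ on band $r_*$, whose left endpoint is $2$. If $\limsup\delta^{-r_*}\log n\le\beta_*$, the first alternative applies to every $E$ in this band. Otherwise the second alternative applies to some $E>2$ along a subsequence. The statement about $\beta_*$ is Lemma~\ref{lem:rate}(iii). \qed

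\section{Proof of Theorem~\ref{thm:loc}}\label{sec:loc}

We enlarge the exceptional set in layers, and apply a slowly varying cutoff. Assume $\eps<\cI(E)$. Take $\cB$ and $E''<E$ from Lemma~\ref{lem:bad} with $c=\cI(E)-\eps/2$, and assume that \eqref{eq:apriori} holds. Put $k=\lceil\sqrt d\rceil$ and
\[
\cB_0=\cB,\qquad\cB_{j+1}=\cB_j\cup\{v:(\Pm\one_{\cB_j})_v\ge d^{-2}\},\qquad\Omega=\cB_k .
\]
Since $\pi$ is stationary, Markov's inequality gives $\pi(\cB_{j+1})\le(1+d^2)\pi(\cB_j)$. Hence $\pi(\Omega)\le e^{-c\delta^r+o(d)}$, and $|\Omega|\le2yn\,\pi(\Omega)$ satisfies the required bound.

If $x$ is supported on $\cB_j$ and $v\notin\cB_{j+1}$, then the Cauchy--Schwarz inequality gives $(\Pm x)_v^2\le d^{-2}(\Pm(x^2))_v$. We identify functions on $V$ with diagonal matrices. Summing against $\pi$, we obtain for $j<k$ and large $n$
\begin{equation}\label{eq:far}
\|\one_{V\setminus\cB_{j+1}}\Mc\,\one_{\cB_j}\|\le d^{-1/2}+\sqrt{d\,\pi(\Omega)}\le2d^{-1/2}.
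\end{equation}

Let $\chi=k^{-1}\sum_{j=0}^{k-1}\one_{V\setminus\cB_j}$. This function vanishes on $\cB$ and equals $1$ outside $\Omega$. We have
\[
\chi\Mc-\Mc\chi=\mathbf R-\mathbf R^\top,\qquad\mathbf R=\frac1k\sum_{j=0}^{k-1}\one_{V\setminus\cB_j}\Mc\,\one_{\cB_j}.
\]
Put $\mathcal D_0=\cB_0$ and $\mathcal D_j=\cB_j\setminus\cB_{j-1}$. By \eqref{eq:far}, the $j$-th summand differs from $\one_{\mathcal D_{j+1}}\Mc\,\one_{\mathcal D_j}$ by at most $4d^{-1/2}$ in norm. These blocks occupy disjoint sets of rows and disjoint sets of columns, so their sum has norm at most $\|\Mc\|$. Thus $\|\chi\Mc-\Mc\chi\|\le Cd^{-1/2}$.

Let $\psi$ be as in the theorem, with eigenvalue $\lambda$. Then $\Mc\psi=\lambda\psi$, so
\[
(\lambda\mathbf I-\Mc)\chi\psi=(\chi\Mc-\Mc\chi)\psi .
\]
The vector $\chi\psi$ is supported on $V\setminus\cB$, and $\|\Mc_{V\setminus\cB}\|\le E''<E\le|\lambda|$. Restricting the identity to $V\setminus\cB$ gives $(E-E'')\|\chi\psi\|\le Cd^{-1/2}$. Since $\chi=1$ outside $\Omega$, the theorem follows. \qed

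\end{document}
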